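\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\Recovery}{\textup{\texttt{Recovery}}}

\begin{document}
\title{Asymptotically Optimal Fault Tolerance for Rook Codes\\ via Subpolynomial Block Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master that distributes $n$ matrix products among unreliable workers would like to wait for as few of them as possible. This number is the \emph{recovery threshold}. Rook Codes make the encoding cheap by attaching a single monomial to each input, but Censor-Hillel, Machino and Soto proved that their recovery threshold is $\omega(n)$, while Lagrange codes achieve $2n-1$.

We show that the comparison is reversed once the matrices are split into a subpolynomial number of blocks. Split every left factor into $\chi\times\zeta$ blocks and every right factor into $\zeta\times\upsilon$ blocks, and let each worker multiply one pair of coded blocks. We prove that there are absolute constants $c,C>0$ such that if $n$ is large, $\zeta\le n^c$, and
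\[
\min\{\chi,\upsilon\}\ \ge\ \zeta^{2.56}\exp\big(C(\log n)^{2/3}(\log\log n)^{1/3}\big),
\]
then there is a Rook Code with recovery threshold $(1+O(1/\log n))\,n\chi\upsilon$, for any distinct evaluation points. This is asymptotically one worker per output block, even though each output block is a sum of $\zeta$ block products. The known Lagrange-type codes for this setting need asymptotically at least twice as many.

We also show that a Rook Code for $n\ge2$ products can have such a threshold only if $\zeta=o(\min\{\chi,\upsilon\})$ and $\zeta\le(1+o(1))n$. The exact threshold for unsplit matrices remains open.
\end{abstract}

\section{Introduction}
In batch matrix multiplication, a master holds $n$ pairs of matrices $(A_k,B_k)$ of common dimensions and needs all the products $A_kB_k$. It sends a pair of coded matrices to each worker, and each worker that does not fail returns the product of its pair. The \emph{recovery threshold}~\cite{yma17} is the least $R$ such that any $R$ answers determine the output.

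\medskip\noindent\textbf{\underline{Rook Codes.}}
A Rook Code~\cite{sl20,sfsl22} uses evaluations of $\sum_kA_kx^{p_k}$ and $\sum_kB_kx^{q_k}$, with exponents chosen so that every $A_kB_k$ is a coefficient of the product polynomial. Its appeal is that encoding is one pass of Horner's rule, without divisions. Censor-Hillel, Machino and Soto~\cite{cms} asked whether such a code can have a linear recovery threshold. They proved that the best threshold is $\omega(n)$, and that it is at most $ne^{O(\sqrt{\log n})}$. Lagrange Coded Computing~\cite{lcc} and Cross Subspace Alignment (CSA) codes~\cite{jj21} achieve $2n-1$, so it appears that simple encoding must be paid for in fault tolerance.

\medskip\noindent\textbf{\underline{Splitting the matrices.}}
In the model of~\cite{cms}, a worker multiplies two matrices of full size. Coded matrix multiplication usually gives it a smaller job, by splitting the matrices into blocks~\cite{yma17,yma20,jj21}. Write $[n]=\{0,\dots,n-1\}$. Split $A_k$ into blocks $A_{k,i,j}$ and $B_k$ into blocks $B_{k,j,l}$, where $i\in[\chi]$, $j\in[\zeta]$ and $l\in[\upsilon]$. We call the $k$th product a \emph{task} of \emph{shape} $(\chi,\zeta,\upsilon)$. A Rook Code now attaches one monomial to each block:
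\[
\tilde A(x)=\sum_{k,i,j}A_{k,i,j}\,x^{p_{k,i,j}},\qquad \tilde B(x)=\sum_{k,j,l}B_{k,j,l}\,x^{q_{k,j,l}} .
\]
The exponents are non-negative integers with the following property.

\begin{property}[Decodability]\label{prop:dec}
There are integers $o_{k,i,l}$ such that $p_{k',i',j'}+q_{k'',j'',l''}=o_{k,i,l}$ if and only if $k'=k''=k$, $i'=i$, $l''=l$ and $j'=j''$.
\end{property}

The coefficient of $x^{o_{k,i,l}}$ in $\tilde A\tilde B$ is then the output block $\sum_jA_{k,i,j}B_{k,j,l}$. The definition also makes sense when the shape depends on $k$. Let $P$ and $Q$ be the sets of exponents of $\tilde A$ and $\tilde B$. Following~\cite{cms}, we measure the threshold by the number of monomials in the product, and write
\[
\Recovery(n;\chi,\zeta,\upsilon)=\min|P+Q|,
\]
where the minimum is over all Rook Codes for $n$ tasks of shape $(\chi,\zeta,\upsilon)$. The case studied in~\cite{cms} is $\chi=\zeta=\upsilon=1$.

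There are $n\chi\upsilon$ output blocks, and a worker returns one matrix of the size of an output block. Hence no code over a finite field has a threshold below $n\chi\upsilon$, provided that the inner dimension is large enough for the products to be arbitrary matrices. This is the \emph{cut-set bound}~\cite{yma17}. Generalized CSA codes with one product per worker have threshold $(2n-1)\chi\zeta\upsilon+\zeta-1$~\cite{jj21}. The batch codes of Yu and Avestimehr~\cite{ya20} have threshold $2nr-1$, where $r\ge\chi\upsilon$ is the tensor rank of one task. Both miss the cut-set bound by a factor of at least $2-o(1)$.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{\textbf{Question:} Can Rook Codes reach a linear recovery threshold, or even the cut-set bound, when the matrices are split into few blocks?}}

\subsection{Our Contribution}
We show that $n^{o(1)}$ blocks suffice for reaching the cut-set bound asymptotically. Put
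\[
\sigma(n)=\exp\big((\log n)^{2/3}(\log\log n)^{1/3}\big).
\]

\noindent\textbf{\underline{Upper Bound.}} The following is our main result.

\begin{theorem}[Upper Bound]\label{thm:main}
There are absolute constants $c,C>0$ such that, if $n$ is sufficiently large, $\zeta\le n^c$, and $\min\{\chi,\upsilon\}\ge\zeta^{2.56}\sigma(n)^C$, then
\[
\Recovery(n;\chi,\zeta,\upsilon)=\big(1+O(1/\log n)\big)\,n\chi\upsilon .
\]
The code can be chosen so that the degree of $\tilde A\tilde B$ obeys the same bound. It therefore works over every field, with any distinct evaluation points.
\end{theorem}

In this range, Rook Codes improve on the codes of~\cite{ya20} by a factor of at least $2-o(1)$, and on Generalized CSA codes by a factor of $(2-o(1))\zeta$. The threshold does not grow with $\zeta$, although the work of each worker is divided by $\zeta$.

We obtain Theorem~\ref{thm:main} from two constructions. The first (Section~\ref{sec:outer}) handles a very long batch with $\zeta=1$.

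\begin{theorem}\label{thm:outer}
There is an absolute constant $C_1\geq 1$ such that, for all sufficiently large $n$ and all $\chi,\upsilon\ge\sigma(n)^{C_1}$, there is a Rook Code for $n$ tasks of shape $(\chi,1,\upsilon)$ in which every element of $P\cup Q$ is at most $(\frac12+O(1/\log n))\,n\chi\upsilon$.
\end{theorem}

The second (Section~\ref{sec:inner}) supplies the inner splitting, for a batch whose length and shapes we do not prescribe.

\begin{theorem}\label{thm:inner}
There are absolute constants $b>1$ and $c_2,C_2>0$ such that, for every sufficiently large integer $d$, there are an integer $L\le e^{C_2d}$ and a Rook Code with $P+Q\subseteq[L]$ whose shapes $(\chi_k,\zeta_k,\upsilon_k)$ satisfy
\[
\zeta_k\ge b^d,\qquad \chi_k,\upsilon_k\le b^{2.56d},\qquad \sum_k\chi_k\upsilon_k\ge(1-e^{-c_2d})L .
\]
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} given Theorems~\ref{thm:outer} and~\ref{thm:inner}}]
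The $n\chi\upsilon$ integers $o_{k,i,l}$ are distinct, which gives the lower bound. For the upper bound, take the code $\mathcal C$ of Theorem~\ref{thm:inner} with $d=\lceil\log_b\zeta+c_2^{-1}\log\log n\rceil$. Then $\zeta_k\ge\zeta$ and $\chi_k,\upsilon_k\le\zeta^{2.56}(\log n)^{O(1)}$. The number $F=\sum_k\chi_k\upsilon_k$ satisfies $(1-1/\log n)L\le F\le L$, and $L\le\sqrt n$ if $c$ is small enough.

For each task $k$ of $\mathcal C$, let $n_k=\lceil n\chi_k\upsilon_k/F\rceil$, so that $\sqrt n\le n_k\le n$. With $C=C_1+1$, both $\chi/\chi_k$ and $\upsilon/\upsilon_k$ are at least $\sigma(n)^{C_1}$. Theorem~\ref{thm:outer} gives a code $\mathcal D_k$ for $n_k$ tasks of shape $(\lceil\chi/\chi_k\rceil,1,\lceil\upsilon/\upsilon_k\rceil)$, whose exponents are at most $(\frac12+O(1/\log n))\,n\chi\upsilon/F$.

We create one task for each pair of a task $k$ of $\mathcal C$ and a task of $\mathcal D_k$. Its exponents are the numbers $p+Lp^*$ and $q+Lq^*$, where $p,q$ come from the first task and $p^*,q^*$ from the second. Suppose that a sum of two exponents equals an output exponent. Reducing modulo $L$, Property~\ref{prop:dec} for $\mathcal C$ shows that all three come from the same $k$, with the correct indices. The quotients by $L$ then all come from $\mathcal D_k$, and Property~\ref{prop:dec} for $\mathcal D_k$ determines the remaining indices. So this is a Rook Code.

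It has at least $n$ tasks, each of shape at least $(\chi,\zeta,\upsilon)$ in every entry, and we delete the surplus. Every exponent is at most $L+(\frac12+O(1/\log n))\,n\chi\upsilon$, and the bound on the degree follows.
\end{proof}

\noindent\textbf{\underline{Lower Bound.}} Short arguments (Section~\ref{sec:lower}) show that a hypothesis of each kind in Theorem~\ref{thm:main} is needed.

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $n,\chi,\zeta,\upsilon$,
\[
\Recovery(n;\chi,\zeta,\upsilon)\ \ge\ \max\Big\{\,n\chi\upsilon+(n\zeta-1)\max\{\chi,\upsilon\},\ \ \chi\zeta\upsilon,\ \ \Recovery(n;1,1,1)\Big\}.
\]
\end{theorem}

Suppose that $n\ge2$ and that the threshold is $(1+o(1))n\chi\upsilon$. The first term forces $\zeta=o(\min\{\chi,\upsilon\})$, so both factors must be split. The second forces $\zeta\le(1+o(1))n$, so the free inner splitting relies on having a batch. By the third, replacing $\sigma(n)^C$ with $e^{o(\sqrt{\log n})}$ would improve the upper bound of~\cite{cms}, which comes from Behrend's construction~\cite{behrend}, to $ne^{o(\sqrt{\log n})}$.

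\subsection{Related Work}
For one product, Polynomial Codes~\cite{yma17} meet the cut-set bound when $\zeta=1$, and Entangled Polynomial Codes~\cite{yma20} have threshold $\chi\zeta\upsilon+\zeta-1$. Both use one monomial per block. Combining the latter with~\cite{cms} gives Rook Codes with threshold $n\chi\zeta\upsilon\,e^{O(\sqrt{\log n})}$. CSA codes can lower their factor of $2$ to $1+1/\ell$ by giving $\ell$ products to each worker~\cite{jj21}, whereas we keep one product per worker. Matthews and Soto~\cite{ms24} extend Rook Codes to function fields.

Property~\ref{prop:dec} is the simultaneous triple product property of Cohn, Kleinberg, Szegedy and Umans~\cite{cksu} in the group $\mathbb Z$, and Lemma~\ref{lem:colors} is a variant of their construction from complementary sets of coordinates. The idea of pushing all unwanted sums into a set that is small by concentration of measure comes from the graphs of Fox and Loh~\cite{fl} and of Alon, Moitra and Sudakov~\cite{ams}. Those constructions use a single distance scale. Lemma~\ref{lem:midpoint} uses many scales, each with a random partition into balls of the kind used by Andoni and Indyk~\cite{ai}.

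Section~\ref{sec:inner} borrows two devices from OpenAI's proof that the matrix multiplication exponent is at most $9/4$~\cite{openai}: the cut of polynomial multiplication into three sectors, and a quadratic weight that passes a label from two legs of a tensor to the third. That proof also uses a change of basis, which does not preserve monomials. We avoid it by iterating the cut with the roles of the legs changing. Our weights are monomial degenerations in the sense of Strassen~\cite{strassen}. For unrestricted bilinear algorithms, a task of shape $(s,\zeta,s)$ is now known to have rank $s^{2+o(1)}$ whenever $s\ge\zeta^2$~\cite{avz,li}. We need $s\geq\zeta^{2.56}$, so we do not improve that range. Our gain is that the overhead is $1+o(1)$ rather than $s^{o(1)}$, and that monomials achieve it.

\subsection{Roadmap}
Section~\ref{sec:notation} fixes the terminology. Sections~\ref{sec:lower}, \ref{sec:outer} and~\ref{sec:inner} prove Theorems~\ref{thm:lower}, \ref{thm:outer} and~\ref{thm:inner}, respectively. Section~\ref{sec:discussion} discusses the encoding time and what remains open.

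\section{Notation}\label{sec:notation}
Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm.

A \emph{table} is a finite family of tasks with non-negative integer exponents $p_{k,i,j}$ and $q_{k,j,l}$, such that $o_{k,i,l}=p_{k,i,j}+q_{k,j,l}$ does not depend on $j$, and such that these \emph{outputs} $o_{k,i,l}$ are pairwise distinct. We call $i$ a \emph{row}, $j$ an \emph{inner index} and $l$ a \emph{column} of task $k$. The table has \emph{length} $L$ if $P+Q\subseteq[L]$. A \emph{collision} between tasks $k'$ and $k''$, which may be equal, is an equation
\[
p_{k',i',j'}+q_{k'',j'',l''}=o_{k,i,l}\qquad\text{with }(k',j')\ne(k'',j'').
\]
A Rook Code is thus a table without collisions. Deleting tasks, rows, columns or inner indices creates no collisions.

If the tasks are colored, we call the collision above \emph{monochromatic} when $k'$ and $k''$ have the same color. The color of $k$ plays no role. A \emph{$K$-colored code} is a table with at most $K$ colors and no monochromatic collision.

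We use the following observation twice. If $f(i,j)+g(j,l)$ does not depend on $j$, then there are functions $\alpha,\beta,\gamma$ with
\begin{equation}\label{eq:split}
f(i,j)=\alpha(i)+\beta(j),\qquad g(j,l)=\gamma(l)-\beta(j).
\end{equation}
Indeed, take $\alpha(i)=f(i,0)$, $\beta(j)=f(0,j)-f(0,0)$ and $\gamma(l)=g(0,l)$.

\section{Lower Bounds on the Recovery Threshold}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The exponents $q_{k,j,l}$ are distinct, because $q_{k,j,l}=q_{k',j',l'}$ gives $p_{k,0,j}+q_{k',j',l'}=o_{k,0,l}$. Hence $p_{0,0,0}+Q$ has $n\zeta\upsilon$ elements, and exactly $\upsilon$ of them are outputs. This gives $|P+Q|\ge n\chi\upsilon+(n\zeta-1)\upsilon$, and by symmetry the first bound follows.

For the second, apply~\eqref{eq:split} to the exponents of task $0$. If $p_{0,i,j}+q_{0,0,l}=p_{0,i',j'}+q_{0,0,l'}$, then adding $\beta(0)-\beta(j')$ to both sides gives $p_{0,i,j}+q_{0,j',l}=o_{0,i',l'}$, so $(i,j,l)=(i',j',l')$. We have found $\chi\zeta\upsilon$ distinct sums.

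For the third, keep one row, one inner index and one column of each task.
\end{proof}

\section{A $(1+o(1))n\chi\upsilon$ Upper Bound without Inner Splitting}\label{sec:outer}
In this section we prove Theorem~\ref{thm:outer}.

\medskip\noindent\textbf{Overview:} We first show that splitting the matrices removes all collisions between tasks of different colors, while keeping almost the same fraction of outputs. The number of blocks that this needs is polynomial in the number of colors. It then suffices to color almost all points of a box with few colors, so that the midpoint of two points of the same color is never colored.

\begin{lemma}[Removing the colors]\label{lem:colors}
Let $K\ge2$, $0<\varepsilon\le1/2$ and $\chi,\upsilon\ge(K/\varepsilon)^{33}$. There is an integer $W\le(1+O(\varepsilon))\chi\upsilon$ such that every $K$-colored code of length $L$ with shapes $(\chi_k,\zeta_k,\upsilon_k)$ yields a Rook Code of length $WL$ with shapes $(\chi\chi_k,\zeta_k,\upsilon\upsilon_k)$. If the old exponents are less than an integer $E$, then the new ones are less than $WE$.
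\end{lemma}
\begin{proof}
Let $h=\lceil8\log_2(K^2/\varepsilon)\rceil$. For each color $\kappa$, form a set $S_\kappa\subseteq[2h]$ by choosing a random element of each pair $\{2t,2t+1\}$. For $\kappa'\ne\kappa''$, Hoeffding's inequality gives $\Pr[|S_{\kappa''}\setminus S_{\kappa'}|<h/4]\le e^{-h/8}<K^{-2}$. We may therefore fix the sets so that every member of $\mathcal F=\{S_{\kappa''}\setminus S_{\kappa'}:\kappa'\ne\kappa''\}$ has at least $h/4$ elements.

Write integers in base $4$, and call the digits $2$ and $3$ \emph{large}. For $S\subseteq[2h]$ of size $h$, let $\Gamma(S)$ consist of the integers whose non-zero digits lie in positions from $S$, and which have a large digit in $D\cap S$ for every $D\in\mathcal F$ with $|D\cap S|\ge h/8$. By the union bound,
\[
|\Gamma(S)|\ge(1-K^22^{-h/8})4^h\ge(1-\varepsilon)4^h .
\]
Put $I=\lceil\chi/((1-\varepsilon)4^h)\rceil$, $J=\lceil\upsilon/((1-\varepsilon)4^h)\rceil$ and $W=4^{2h}(IJ+1)$. Since $4^h/\varepsilon\le(K/\varepsilon)^{33}$, we have $W\le(1+O(\varepsilon))\chi\upsilon$. Choose sets
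\[
U_\kappa\subseteq\{a+4^{2h}t:a\in\Gamma(S_\kappa),\ t\in[I]\},\qquad V_\kappa\subseteq\{a+4^{2h}It:a\in\Gamma([2h]\setminus S_\kappa),\ t\in[J]\}
\]
of sizes $\chi$ and $\upsilon$. Every sumset $U_{\kappa'}+V_{\kappa''}$ lies in $[W]$.

When we add an element of $U_\kappa$ to an element of $V_\kappa$, no carry occurs in the lowest $2h$ positions. Hence these $\chi\upsilon$ sums are distinct. Each of them has a large digit in every $D\in\mathcal F$, because $D$ meets $S_\kappa$ or its complement in at least $h/8$ positions. If $\kappa'\ne\kappa''$, then elements of $U_{\kappa'}$ and of $V_{\kappa''}$ have digit $0$ throughout $S_{\kappa''}\setminus S_{\kappa'}$. A carry is at most $1$, so their sum has no large digit there. It follows that
\begin{equation}\label{eq:sep}
(U_{\kappa'}+V_{\kappa''})\cap(U_\kappa+V_\kappa)=\emptyset\qquad\text{for all $\kappa$ and all $\kappa'\ne\kappa''$.}
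\end{equation}

In a task of color $\kappa$, replace each exponent $p$ by the exponents $Wp+a$ with $a\in U_\kappa$, and each $q$ by $Wq+a'$ with $a'\in V_\kappa$. The new rows are the pairs $(i,a)$ and the new columns are the pairs $(l,a')$. This is a table of length $WL$. By~\eqref{eq:sep}, applied to the residues modulo $W$, any collision in it is monochromatic. Its quotients by $W$ would then form a monochromatic collision in the original table.
\end{proof}

\begin{lemma}[Avoiding midpoints]\label{lem:midpoint}
Let $m\ge2$ and $d$ be integers, let $1\le\lambda\le d/2$, and put $\tau=\lceil\log_2m\rceil$. There are a set $G\subseteq[m]^d$ with $|G|\ge(1-3\tau e^{-\lambda})m^d$ and a coloring of $G$ with $\exp(O(d+\tau\sqrt{\lambda d}))$ colors, such that the midpoint of any two distinct points of the same color lies in $[m]^d\setminus G$.
\end{lemma}
\begin{proof}
For each $t\in[\tau]$ we treat the pairs whose distance is in $[\Delta,2\Delta)$, where $\Delta=2^t\sqrt d$. Let
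\[
R=\frac\Delta5\sqrt{\frac d\lambda},\qquad R_\pm=Re^{\pm\lambda/d},\qquad K_0=\big\lceil e^{23\sqrt{\lambda d}}\big\rceil .
\]
Take a Poisson process of \emph{centers} in $\mathbb R^d$, in which a ball of radius $r$ contains $(r/R)^d$ centers in expectation. Give the centers independent uniform \emph{marks} from $[K_0]$. Call $x$ \emph{good at scale $t$} if
\begin{enumerate}
\item[(a)] no center is within distance $R_-$ of $x$;
\item[(b)] some center is within distance $R_+$ of $x$;
\item[(c)] the centers within distance $R_++2\Delta$ of $x$ have distinct marks.
\end{enumerate}
Condition (a) fails with probability at most $e^{-\lambda}$, and (b) fails with probability $\exp(-e^\lambda)\le e^{-\lambda}$. The expected number of centers in (c) is
\[
\mu=\big(e^{\lambda/d}+10\sqrt{\lambda/d}\big)^d\le e^{\lambda+10\sqrt{\lambda d}}\le e^{11\sqrt{\lambda d}},
\]
so (c) fails with probability at most $\mu^2/K_0\le e^{-\lambda}$. Hence we can fix the centers and marks of all scales so that the set $G$ of points of $[m]^d$ that are good at every scale has the stated size.

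The color of $x\in G$ has three parts. The first lists, for each scale, the mark of a center nearest to $x$. The second is $x\bmod2$. The third is a coloring of $G$ in which distinct points at distance less than $\sqrt d$ differ. A greedy choice needs at most $5^d$ colors for this, since the number of $y\in\mathbb Z^d$ with $\|y\|^2\le d$ is at most $e^d(\sum_{a\in\mathbb Z}e^{-a^2})^d\le5^d$. In total there are at most $10^dK_0^\tau$ colors.

Let $x'\ne x''$ have the same color. By the second part, their midpoint $x$ lies in $[m]^d$. By the third, $\sqrt d\le\|x'-x''\|<2^\tau\sqrt d$, so $\Delta\le\|x'-x''\|<2\Delta$ at some scale. At that scale, the centers chosen for $x'$ and $x''$ have the same mark, and by (b) both are within distance $R_++2\Delta$ of $x'$. By (c) they are the same point $z$. Since $\sinh y\le1.2y$ on $[0,1]$,
\[
R_+^2-R_-^2=2R^2\sinh(2\lambda/d)\le4.8R^2\lambda/d<\Delta^2/4 .
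\]
The parallelogram law now gives
\[
\|x-z\|^2=\frac{\|x'-z\|^2+\|x''-z\|^2}2-\frac{\|x'-x''\|^2}4\le R_+^2-\frac{\Delta^2}4<R_-^2 .
\]
So $x$ violates (a), and $x\notin G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Let $\ell=\log n$, $\lambda=2\log\ell$, $d=\lceil\ell^{2/3}\lambda^{1/3}\rceil$ and $m=\lfloor(n/\ell)^{1/d}\rfloor$. Then $\tau=O(\ell/d)$ and $\tau\sqrt{\lambda d}=O(d)$. For large $n$, Lemma~\ref{lem:midpoint} gives a set $G$ with $|G|\ge(1-3/\ell)m^d$, colored with $e^{O(d)}$ colors. Let $m_0=\lceil n/|G|\rceil$. Since $2^{-d}n/\ell\le m^d\le n/\ell$, we have $m_0=e^{O(d)}$ and $m_0m^d\le(1+O(1/\ell))n$.

For $k=(x,y)\in[m]^d\times[m_0]$, write $\langle k\rangle=\sum_{t\in[d]}x_tm^t+ym^d$. Take any $n$ elements $k=(x,y)$ of $G\times[m_0]$ as tasks of shape $(1,1,1)$, with
\[
p_k=\langle\lfloor k/2\rfloor\rangle,\qquad q_k=\langle\lceil k/2\rceil\rangle,\qquad o_k=\langle k\rangle,
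\]
where the rounding is coordinatewise. Color $k$ by $y$ together with the color of $x$. If $k'\ne k''$ have the same color, then $p_{k'}+q_{k''}=\langle(k'+k'')/2\rangle$, which is not an output by Lemma~\ref{lem:midpoint}. This is a $K$-colored code with $K=e^{O(d)}=\sigma(n)^{O(1)}$, and its exponents are less than $(m_0/2+1)m^d\le(\frac12+O(1/\ell))n$. Lemma~\ref{lem:colors} with $\varepsilon=1/\ell$ completes the proof.
\end{proof}

\section{Inner Splitting at No Asymptotic Cost}\label{sec:inner}
In this section we prove Theorem~\ref{thm:inner}. We pass through a relaxed notion of a code.

\begin{definition}
A \emph{weighted code} is a colored table in which $p_{k,i,j}$, $q_{k,j,l}$ and $o_{k,i,l}$ carry integer weights $u_{k,i,j}$, $v_{k,j,l}$ and $w_{k,i,l}$, such that $u_{k,i,j}+v_{k,j,l}+w_{k,i,l}=0$ always holds, and the three weights in every monochromatic collision have a positive sum.
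\end{definition}

The \emph{product} of weighted codes of lengths $L$ and $L^*$ has pairs as its tasks, indices and colors. Its exponents are $p+Lp^*$ and $q+Lq^*$, and its weights are the sums of the two weights. It is a weighted code of length $LL^*$, since no carry occurs. The \emph{transpose} of a weighted code exchanges $P$ with $Q$ and rows with columns.

\medskip\noindent\textbf{Overview:} We first turn a single weighted code into an infinite family of Rook Codes. In a high power of the weighted code the weights concentrate, so two colliding tasks of the same color agree in almost all coordinates, and a few more colors separate them. We then construct the weighted code. We cut polynomial multiplication recursively into single terms, and use additional digits of the exponents to record the choices made in the recursion. These digits become the rows, columns and inner indices.

\subsection{From Weighted Codes to Rook Codes}
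\begin{lemma}\label{lem:amplify}
Fix a weighted code of length $L$ with at most $K$ colors, with all tasks of shape $(s_0,\zeta_0,s_0)$, and with at least $(1-\eta)L$ outputs, where $0<\eta<1/2$ and $\eta\log L\le1$. Then for all sufficiently large $d$ there is a Rook Code of length $L_d=e^{O(d)}$, with at least $(1-e^{-\Omega(d)})L_d$ outputs, whose shapes satisfy
\[
\chi_k,\upsilon_k\le\big((60K)^{33}s_0\big)^d,\qquad \zeta_k\ge\big(\zeta_0^{1-2\eta}/4\big)^d .
\]
The implied constants depend on the weighted code.
\end{lemma}
\begin{proof}
For each $z\in[L]$ that is not an output, add a \emph{filler} task of shape $(1,1,1)$ with a new color of its own, and with exponents $p=\min\{z,\max P\}$ and $q=z-p$. Every $p$ is still at most $\max P$ and every $q$ is at most $L-1-\max P$, so the length is still $L$. Give the filler the weights $(u,v,w)=(-B,0,B)$, with $B$ so large that a collision of two old tasks on the output $z$ has positive weight. We now have a weighted code in which every element of $[L]$ is an output.

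By~\eqref{eq:split}, its weights have the form
\[
u_{k,i,j}=\alpha_k(i)+\beta_k(j),\qquad v_{k,j,l}=\gamma_k(l)-\beta_k(j),\qquad w_{k,i,l}=-\alpha_k(i)-\gamma_k(l).
\]
Take its $d$th power, and extend $\alpha,\beta,\gamma$ by summing over the coordinates. Choose a uniformly random output $(k,i,l)$ of the power and a uniformly random inner index $j$ of $k$. The $d$ coordinates of $(k,i,j,l)$ are independent and identically distributed. Tasks and inner indices are words of length $d$ over fixed alphabets. Fix $\delta>0$, independent of $d$, such that a Hamming ball of radius $6\delta d$ over either alphabet has at most $2^d$ elements.

Delete every row, inner index and column for which $\alpha_k(i)$, $\beta_k(j)$ or $\gamma_k(l)$, respectively, differs by more than $\delta d$ from its expectation in this experiment. Then delete every task that has more than $2\eta d$ filler coordinates, or has lost more than half of its inner indices, or has no outputs left. The probability that $k$ loses more than half of its inner indices is at most twice the probability that $j$ is deleted. So Hoeffding's inequality shows that a $1-e^{-\Omega(d)}$ fraction of the $L^d$ outputs survives. The surviving tasks use at most $2^dK^dL^{2\eta d}\le(2e^2K)^d$ colors.

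Consider a monochromatic collision that survives. Its weight is
\[
\big(\alpha_{k'}(i')-\alpha_k(i)\big)+\big(\beta_{k'}(j')-\beta_{k''}(j'')\big)+\big(\gamma_{k''}(l'')-\gamma_k(l)\big)\le6\delta d .
\]
Each coordinate in which $(k',j')$ and $(k'',j'')$ differ contributes at least $1$ to this weight, and the other coordinates contribute $0$. Hence they differ in at most $6\delta d$ coordinates.

Refine the coloring greedily, by a factor of at most $2^d$, so that distinct tasks at Hamming distance at most $6\delta d$ get different colors. Within each task, greedily keep at least a $2^{-d}$ fraction of the surviving inner indices, at pairwise distance more than $6\delta d$. No monochromatic collision remains. We have a $(30K)^d$-colored code of length $L^d$, in which each task has at most $s_0^d$ rows, at most $s_0^d$ columns, and at least $2^{-d-1}\zeta_0^{(1-2\eta)d}$ inner indices. Apply Lemma~\ref{lem:colors} with $\varepsilon=2^{-d}$ and $\chi=\upsilon=(60K)^{33d}$.
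\end{proof}

\subsection{Cutting Polynomial Multiplication Recursively}
Define $a_0=a_1=1$ and $a_{t+1}=a_t+3a_{t-1}-1$. The numbers $a_t-\frac13$ satisfy the corresponding homogeneous recurrence, so $a_t/\rho^t$ tends to a positive limit, where $\rho=(1+\sqrt{13})/2$ is the positive root of $\rho^2=\rho+3$.

We speak of three \emph{legs}: $X$ for the exponents $p$, $Y$ for the exponents $q$, and $Z$ for the outputs. To treat them alike we negate the values on leg $Z$, so that the equations of interest read $x+y+z=0$. A \emph{band of order $t$} assigns an interval of integers to each leg, and names the legs \emph{short}, \emph{middle} and \emph{long} in some order. The short interval $S$ has $a_t$ elements, the middle interval $M$ has $a_{t+1}$ elements, and the long interval is $\Lambda=-(S+M)$. A band of order $0$ is a single zero-sum triple.

The next lemma is the three-sector cut of~\cite{openai}.

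\begin{lemma}\label{lem:cut}
In a band of order $t\ge1$, there are partitions $M=M_0\cup M_1\cup M_2$ and $\Lambda=\Lambda_0\cup\Lambda_1\cup\Lambda_2$ with the following properties.
\begin{enumerate}
\item[(a)] Listed as (short, middle, long), the three \emph{children} $(M_0,S,\Lambda_0)$, $(\Lambda_1,S,M_1)$ and $(M_2,S,\Lambda_2)$ are bands of order $t-1$.
\item[(b)] If $S\times M_e\times\Lambda_f$ contains a zero-sum triple, then $\mathbf 1_{e=1}-\mathbf 1_{f=1}\ge0$, with equality if and only if $e=f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=a_t$ and $h=a_{t-1}$. After translating, $S=[a]$ and $M=[3h+a-1]$. Take the integer intervals
\begin{align*}
M_0&=[0,h-1], & M_1&=[h,2h+a-2], & M_2&=[2h+a-1,3h+a-2],\\
-\Lambda_0&=[0,h+a-2], & -\Lambda_1&=[h+a-1,2h+a-2], & -\Lambda_2&=[2h+a-1,3h+2a-3].
\end{align*}
Then $\Lambda_0=-(S+M_0)$, $M_1=-(S+\Lambda_1)$ and $\Lambda_2=-(S+M_2)$, which gives (a). It also shows that $e\ne1$ forces $f=e$, which gives (b).
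\end{proof}

Fix $T$, and start from the band of order $T$ with intervals $[a_T]$ on $X$ and $[a_{T+1}]$ on $Y$. Its $Z$-interval has $D=a_T+a_{T+1}-1$ elements. Repeated cutting gives a ternary tree of depth $T$ whose leaves are zero-sum triples.

We walk randomly from the root to a leaf. If $Z$ is the short leg, we choose a child uniformly. Otherwise the children partition the $Z$-interval, and we choose a child with probability proportional to the size of its part. The probabilities of the second kind telescope. Hence a walk that takes $r$ steps from bands whose short leg is $Z$ has probability
\begin{equation}\label{eq:walk}
D^{-1}3^{-r}.
\end{equation}

\begin{lemma}\label{lem:walk}
As $T\to\infty$, we have $\mathbb E[r]=\big(\frac{\rho}{5\rho+4}+o(1)\big)T$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cut}(a), the role of $Z$ evolves as a Markov chain. At order $t$, short always becomes middle. Middle becomes short with probability $2a_{t-1}/a_{t+1}$, and otherwise long. Long becomes short with probability $a_{t-1}/(a_t+a_{t+1}-1)$, and otherwise stays long. As $t\to\infty$, these two probabilities tend to $2/\rho^2$ and $1/(\rho+\rho^2)$.

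The limiting chain is irreducible and aperiodic. Using $\rho^2=\rho+3$, one checks that its stationary distribution on (short, middle, long) is proportional to $(\rho,\rho,(1+\rho)^2)$, whose entries add up to $5\rho+4$. At all but $o(T)$ steps, the distribution of the role of $Z$ is within $o(1)$ of the stationary one.
\end{proof}

\subsection{The Weighted Code}
\begin{lemma}\label{lem:weighted}
Fix $T\geq 1$ and let $N\to\infty$. There is a weighted code of length $L=e^{O(N)}$, with $e^{o(N)}$ colors and $(1-O(N^{-2}))L$ outputs, whose tasks have a common shape $(\chi_*,\zeta_*,\upsilon_*)$ with
\[
\log(\chi_*\upsilon_*)=N\log D+o(N),\qquad \log\zeta_*=N\,\mathbb E[r]\log3+o(N).
\]
\end{lemma}
\begin{proof}
\textbf{Tasks.} For a walk, a step $t\in\{1,\dots,T\}$ and a leg $E$, let $h_{t,E}$ be minus the logarithm of the probability of the choice made at step $t$ if $E$ is the short leg before that step, and $0$ otherwise. Put $H_{t,E}=\mathbb E[h_{t,E}]$. By the telescoping in~\eqref{eq:walk},
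\begin{equation}\label{eq:entropy}
\sum_t(H_{t,X}+H_{t,Y})=\log D,\qquad\sum_tH_{t,Z}=\mathbb E[r]\log3 .
\end{equation}
A \emph{history} is an $N$-tuple of walks. It is \emph{typical} if, for all $t$ and $E$, the sum of $h_{t,E}$ over its walks is within $N^{2/3}$ of $NH_{t,E}$. By Hoeffding's inequality, $N$ independent walks form a typical history with probability $1-e^{-\Omega(N^{1/3})}$. Let $m_{t,E}$ be the least power of $3$ that is at least $\exp(NH_{t,E}+N^{2/3})$.

The \emph{$(t,E)$-word} of a history lists the children chosen at step $t$ by those walks whose short leg is $E$ before that step. Fix the first $t-1$ steps of all walks. A $(t,E)$-word that occurs in a typical history has conditional probability at least $1/m_{t,E}$, so there are at most $m_{t,E}$ such words. For $E\in\{X,Y\}$, give them distinct \emph{labels} $g_{t,E}\in[m_{t,E}]$. For $E=Z$, the word is a ternary string whose length $r_t$ is determined by the first $t-1$ steps. Its label is
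\[
g_{t,Z}=(\text{the word, read in base }3)+3^{r_t}\pi_t,
\]
where $\pi_t\in[m_{t,Z}/3^{r_t}]$ is an arbitrary \emph{padding}.

A task is a typical history together with paddings $(\pi_1,\dots,\pi_T)$, and its color is the tuple of paddings. Typicality gives $m_{t,Z}/3^{r_t}\le3e^{2N^{2/3}}$, so there are $e^{o(N)}$ colors.

\medskip\noindent\textbf{Exponents.} We write the exponents in a mixed radix, with one digit for each of the $N$ walks and one digit for each pair $(t,E)$. In the table below, $g$ and $m$ stand for the label $g_{t,E}$ and the number $m_{t,E}$ of the digit in question.
\[
\begin{array}{l|ccc|c|l}
\text{digit}&p&q&o&\text{radix}&\text{free index}\\\hline
\text{walk with leaf }(x,y,z)&x&y&-z&D&\\
(t,X)&g&l_t&g+l_t&(N^2+1)m&l_t\in[N^2m]\\
(t,Y)&i_t&g&i_t+g&(N^2+1)m&i_t\in[N^2m]\\
(t,Z)&j_t&g-j_t&g&m&j_t\text{ such that }j_t,\,g-j_t\in[(m+1)/2]
\end{array}
\]
The rows, inner indices and columns are the tuples $(i_t)$, $(j_t)$ and $(l_t)$. Adding any $p$ to any $q$, even from different tasks, produces no carry. So the length is the product $L$ of the radices, and $L=e^{O(N)}$.

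The walk digits and the $(t,Z)$-digits of an output determine its task. Indeed, suppose that the first $t-1$ steps are known. A walk whose short leg is $Z$ makes the choice recorded in $g_{t,Z}$, which also gives $\pi_t$. Any other walk moves to the unique child whose $Z$-interval contains its value $z$. Once the task is known, the other digits give the row and the column. Hence the outputs are distinct.

By~\eqref{eq:walk}, a history has probability $D^{-N}\prod_t3^{-r_t}$, and a typical one has $\prod_tm_{t,Z}3^{-r_t}$ choices of paddings. The number of tasks is therefore $D^N\prod_tm_{t,Z}$ times the probability of being typical.

In the digit $(t,Z)$ there are $\min\{g+1,m-g\}$ values of $j_t$. Delete a task if, for some $t$, this number is less than $m/N^2$. Since a task is determined by the digits above, at most $2TN^{-2}D^N\prod_tm_{t,Z}$ tasks are deleted. In the remaining tasks keep exactly $\lceil m/N^2\rceil$ values of each $j_t$. All tasks now have the shape
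\[
\chi_*=\prod_tN^2m_{t,Y},\qquad\zeta_*=\prod_t\lceil m_{t,Z}/N^2\rceil,\qquad\upsilon_*=\prod_tN^2m_{t,X},
\]
and there are $(1-O(N^{-2}))L$ outputs. The estimates for the shape follow from~\eqref{eq:entropy}.

\medskip\noindent\textbf{Weights.} For each step $t$ we define two \emph{tests}. A test assigns an integer to every $p$, $q$ and $o$, computed from that element and its own task. Its \emph{value} on an equation $p+q=o$ is the sum of the three integers. Consider such an equation in which the tasks of $p$ and $q$ have the same color, and suppose that the three histories agree in the first $t-1$ steps.

In the first test, an element receives a contribution from each walk of its history that chooses child $1$ at step $t$. The contribution is $+1$ if the element's leg is middle before that step, $-1$ if it is long, and $0$ if it is short. For each walk, the three histories are at the same band, and the three digits of that walk form a zero-sum triple in it, after negating the digit of $o$. Each digit lies in the child chosen by its own history. By Lemma~\ref{lem:cut}(b), the value of the test is non-negative, and it is zero only if, in every walk, the middle and long legs choose the same child. In that case, for every leg $E$, the two other legs have the same $(t,E)$-word. They then have the same label $g_{t,E}$. For $E=Z$ this uses that the tasks of $p$ and $q$ have the same paddings.

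The second test is a sum over the three legs $E$. Let $e$ be the $(t,E)$-digit of an element, negated if the element is an output. Let $\hat g$ be the label $g_{t,E}$ of its task, negated if $E=Z$. An element on leg $E$ has $e=\hat g$, and it receives $2e^2$. An element on another leg receives $4\hat ge+\hat g^2$. The three values of $e$ add up to zero. If the first test has value zero, then the two other legs share the same $\hat g$, and the three terms add up to
\[
2e_E^2-4\hat ge_E+2\hat g^2=2(e_E-\hat g)^2,
\]
where $e_E$ belongs to the element on leg $E$. So the second test is then non-negative, and it is zero only if all three tasks have the same labels at step $t$. In that case the histories agree in the first $t$ steps, and the paddings $\pi_t$ agree as well.

Order the $2T$ tests by step. By induction on $t$, the first test with a non-zero value, if there is one, has a positive value. If all values are zero, then the three tasks coincide, and the digits $(t,Z)$ show that $p$ and $q$ have the same inner index, so the equation is not a collision. Conversely, all tests vanish on $p_{k,i,j}+q_{k,j,l}=o_{k,i,l}$. Define the weights by multiplying the $s$th test by $B^{2T-s}$ and summing over $s$. For a sufficiently large integer $B$, every monochromatic collision has positive weight.
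\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
We have $\log D=T\log\rho+O(1)$. By Lemma~\ref{lem:walk},
\[
\lim_{T\to\infty}\frac{\log D}{2\,\mathbb E[r]\log3}=\frac{(5\rho+4)\log\rho}{2\rho\log3}=2.5575\ldots<2.56 .
\]
Fix $T$ for which the ratio is less than $2.56$. Take the product of the weighted code of Lemma~\ref{lem:weighted} with its transpose. Its shape is $(s_0,\zeta_0,s_0)$, with $s_0=\chi_*\upsilon_*$ and $\zeta_0=\zeta_*^2$. It has $K=e^{o(N)}$ colors, length $L=e^{O(N)}$, and at least $(1-\eta)L$ outputs for some $\eta=\Theta(N^{-2})$. We may therefore fix $N$ so large that $\eta<1/2$, $\eta\log L\le1$, and
\[
b:=\zeta_0^{1-2\eta}/4>1,\qquad(60K)^{33}s_0\le b^{2.56}.
\]
Lemma~\ref{lem:amplify} now gives the theorem.
\end{proof}

\section{Discussion}\label{sec:discussion}
The super-linear threshold proved in~\cite{cms} depends on keeping the number of blocks bounded. In the range of Theorem~\ref{thm:main}, the restriction to one monomial per block costs asymptotically nothing in fault tolerance.

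\medskip\noindent\textbf{Encoding time.} Once the exponents are fixed, our codes are encoded like all Rook Codes. Horner's rule evaluates $\tilde A$ and $\tilde B$ at a point with one multiplication per input entry, and the powers for the gaps between exponents take $O(\log(n\chi\upsilon))$ scalar multiplications per block. No division is used. Our results are asymptotic, however. The exponents are found by the probabilistic method, and the constants are far too large for practical use.

\medskip\noindent\textbf{How much splitting is needed.} For $\zeta=1$ we use $\exp((\log n)^{2/3+o(1)})$ blocks, while Theorem~\ref{thm:lower} shows only that going below $\exp(\Theta(\sqrt{\log n}))$ would improve the unsplit upper bound. We do not know whether the exponent $2/3$ can be lowered to $1/2$. We also do not know whether $\zeta^{2.56}$ can be lowered to $\zeta^{2+o(1)}$, which would match the range known for unrestricted bilinear algorithms.

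\medskip\noindent\textbf{Unsplit matrices.} We have not narrowed the gap between $\omega(n)$ and $ne^{O(\sqrt{\log n})}$ for $\Recovery(n;1,1,1)$, which was left open in~\cite{cms}.

\end{document}
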